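\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\sf A SHARP MEMORY THRESHOLD FOR TRACKING A FAINT DOT IN INDEPENDENT IMAGE NOISE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Bayesian networks for temporal coherence assign a cell to every position and velocity, whereas a Kalman filter keeps a few numbers. We determine, to leading exponential order, how much memory is needed to follow a faint dot. The dot starts at a known pixel of the plane, and its velocity is a finite mixing Markov chain with mean zero. The noise is independent across pixels and frames, with bounded likelihood ratio and signal-to-noise ratio $\eps^2$ per frame. Let $\Sigma$ be the diffusion matrix of the dot and put $\kappa=4\pi\sqrt{\det\Sigma}$. For fixed $\delta\in(0,1)$ and small $\eps$, every algorithm with at most $e^{(1-\delta)\kappa/\eps^2}$ bits of memory has at all times at least $1-O(\eps^{1/3})$ times the mean square error of an observer who sees nothing. A tracker built from locally connected Bayesian networks follows the dot for $T$ frames with $e^{(1+\delta)\kappa/\eps^2}(\log T)^{O(1)}$ bits. We also prove that the long-run mean square error of the ideal observer is $e^{(\kappa+o(1))/\eps^2}$. This is the real-time form of a law predicted by McCulloch and Nahum.

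\section{Introduction}

A dot that cannot be picked out in any single frame may still be followed, because its motion is coherent over time. Burgi, Yuille and Grzywacz (2000) argued that a standard Kalman filter is inadequate for such tasks. They replaced it by the Bayesian recursion of Ho and Lee (1964), implemented as a network with a column of velocity cells at every pixel. They regarded computational cost as the main weakness of this approach, and mentioned sampling (Isard and Blake 1996) as an alternative. Engineers often use a cheaper device, a Kalman filter with a rule for data association (Bar-Shalom and Fortmann 1988). Is the large network necessary, or could a much smaller summary of the past do the same work?

Theoretical studies of faint trajectories have mostly concerned observers with unlimited resources. Yuille and Coughlan (2000) found phase transitions for road tracking, and Kim and Lamacraft (2025) related the tracking of a random walk to a directed polymer. McCulloch and Nahum (2026) argued, by renormalization and simulation, that in the plane the ideal observer succeeds at every contrast, with an error exponential in the inverse signal-to-noise ratio. The closest rigorous result is that of Berger and Lacoin (2017), who identified the same exponential scale in the free energy of the planar polymer. These studies place no restriction on memory.

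Memory restrictions have been studied in other settings. Shamir (2014) showed that an observer who keeps $B$ bits from each sample needs at least of order $d/(B\eps^2)$ samples to find a fixed coordinate with bias $\eps$ among $d$. Garg {\it et al.} (2026) obtained tradeoffs for other planted structures, and Tottori and Kobayashi (2024) studied estimation and control with a noisy, costly memory. For a diffusing dot, Shamir's accounting allows information of order $\eps^2B/t$ in frame $t$. Summed over a doubling of time, this ceases to be small once $B$ is of order $\eps^{-2}$.

We show that the true requirement is exponentially larger. We treat one dot in the plane, with a known starting point, finitely many velocities and no mean drift. The noise is independent across pixels and frames and has bounded likelihood ratio. As $\eps\to0$ with the prior fixed, the critical number of bits is
\[
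\exp\Big(\frac{4\pi\sqrt{\det\Sigma}+o(1)}{\eps^2}\Big).
\]
Below this number no algorithm improves appreciably on guessing the starting point, however long it watches (Theorem~\ref{thm:lower}). Above it, Bayesian networks on a moving window hold the dot, at an extra cost of a power of $\log T$ for $T$ frames (Theorem~\ref{thm:upper}). The same expression gives the long-run mean square error of the ideal observer (Theorem~\ref{thm:ideal}). To leading exponential order, therefore, one cell for each pixel in the ideal observer's region of uncertainty is both necessary and sufficient.

Section~\ref{sec:frame} derives prediction and estimation equations for an arbitrary tracker of limited memory. Section~\ref{sec:model} specifies the likelihood and the prior, and Section~\ref{sec:impl} constructs the network. Section~\ref{sec:methods} develops the method for the lower bound. The theorems are stated and proved in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. Two longer proofs are given in the Appendix.

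\section{The Theoretical Framework}\label{sec:frame}

\subsection{Background}

The state of the target is a Markov chain $Z_t=(X_t,V_t)$. Here $X_t\in\mathbb Z^2$ is a pixel and $V_t$ belongs to a set $\mathcal V$ of $M$ velocities. We write $z=(x,v)$ for a state and $p_a(z,z')$ for the transition probability over $a$ frames. Prediction is the operator
\[
(Pu)(z')=\sum_z u(z)\,p_1(z,z').
\]
Frame $t\ge1$ is an array $Y_t=(Y_t(x))_{x\in\mathbb Z^2}$ with values in a fixed finite alphabet. Given the trajectory, all pixel values are independent. The value $Y_t(x)$ has law $\nu_1$ if $x=X_t$, and law $\nu_0$ otherwise. The likelihood ratio of a pixel is $\Lambda=\nu_1/\nu_0$. We use $\Pb,\E$ for this stimulus, and $\Pb_0,\E_0$ for pure noise, in which every pixel has law $\nu_0$.

A {\it tracker of rate $B$} writes a record $S_t$ of $B$ bits at each frame. The record may be any measurable function of the whole frame $Y_t$, of all earlier records, and of a random seed independent of the stimulus. The estimate $\hat X_t$ may be any function of $S_1,\dots,S_t$ and the seed. These functions may depend on $t$, and their computational cost is unrestricted. This is the protocol model of Shamir (2014).

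A {\it tracker with memory $B$} is the special case in which $S_t$ is computed from $S_{t-1}$, $Y_t$ and fresh random bits, and $\hat X_t$ from $S_t$. We prove the lower bound for the larger class and the upper bound within the smaller one.

\subsection{Prediction and Estimation Equations for the Records}

For the lower bound we may condition on the seed, so we take the tracker to be deterministic. Let $\F_t=\sigma(S_1,\dots,S_t)$ and define
\[
\xi_t(x)=\E_0[\Lambda(Y_t(x))\mid\F_t]-1 .
\]
Under $\Pb_0$ the frame $Y_t$ is independent of $\F_{t-1}$, so $\E_0[\xi_t(x)\mid\F_{t-1}]=0$. Placing the target at $x$ multiplies the law of the frame by $\Lambda(Y_t(x))$. Given the earlier records, it therefore multiplies the probability of each value of $S_t$ by $1+\xi_t(x)$.

Let $u_0$ be the law of $Z_0$ and put
\begin{equation}\label{eq:filter}
u_t(z)=(1+\xi_t(x))\,(Pu_{t-1})(z).
\end{equation}
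Summing over trajectories shows that $\|u_t\|_1$ is the density of $\Pb$ with respect to $\Pb_0$ on $\F_t$. It also shows that
\[
\mu_t=u_t/\|u_t\|_1
\]
is the posterior law of $Z_t$ given the records. Norms are taken with counting measure on the states. Thus the usual recursion holds whatever the tracker does, and only the measurement term changes.

\section{The Model}\label{sec:model}

\subsection{Likelihood Function}

We assume that $\Lambda\le K$ for a fixed $K>1$, and define the signal-to-noise ratio by
\[
\eps^2=\E_0\big(\Lambda(Y_1(0))-1\big)^2>0 .
\]
For example, a pixel may show a dot with probability $1/2$ in the background and $(1+\eps)/2$ at the target. Our lower bound uses the number of bits only through the following lemma. Its second part is the information accounting used by Shamir (2014).

\begin{lemma}\label{lem:cov}
For a tracker of rate $B\ge1$, put $b=\lceil K^2B/\eps^2\rceil$ and
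\[
\Gamma_t(z,z')=\eps^{-2}\,\E_0[\xi_t(x)\xi_t(x')\mid\F_{t-1}].
\]
Then $0\le\Gamma_t\le MI$ as quadratic forms, and $\tr\Gamma_t\le Mb$.
\end{lemma}

\begin{proof}
Work under $\Pb_0$ conditioned on $\F_{t-1}$. For finitely supported $f$, let $\bar f(x)=\sum_vf(x,v)$. The sum $\sum_x\bar f(x)\xi_t(x)$ is a conditional expectation of $\sum_x\bar f(x)(\Lambda(Y_t(x))-1)$. Its second moment is therefore at most $\eps^2\sum_x\bar f(x)^2\le M\eps^2\|f\|_2^2$.

Next, $|\xi_t(x)|$ is at most $K$ times the total variation distance between $\nu_0$ and the law of $Y_t(x)$ given $S_t$. Pinsker's inequality gives $\E_0\xi_t(x)^2\le K^2I(Y_t(x);S_t)$, where $I$ is mutual information in nats. Since the pixels are independent, $\sum_xI(Y_t(x);S_t)\le H(S_t)\le B$.
\end{proof}

\subsection{Prior Function}

We use a lattice version of the prior of Burgi {\it et al.} (2000),
\[
X_{t+1}=X_t+V_t+\omega_t .
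\]
The velocities form a finite set $\mathcal V\subset\mathbb Z^2$ with $\sum_{v\in\mathcal V}v=0$. The sequence $V_t$ is a Markov chain whose matrix is doubly stochastic with positive entries. A matrix close to the identity describes strongly coherent motion, and $\mathcal V=\{0\}$ gives a random walk. The $\omega_t$ are identically distributed, and independent of each other and of the velocities. Their law has finite support and mean zero, and gives positive mass to the origin and its four neighbours. Unless otherwise stated, $X_0=0$ and $V_0$ is uniform.

The kernel $p_1$ is doubly stochastic, so $P$ is a contraction of every $\ell^q$. The matrix $\Sigma=\lim_t\mathrm{Cov}(X_t)/t$ is positive definite. Let $\varphi$ be the centred Gaussian density with covariance $\Sigma$, and put
\[
\kappa=\Big(\int\varphi^2\Big)^{-1}=4\pi\sqrt{\det\Sigma}.
\]
From now on $\delta\in(0,1)$ is fixed. The positive constants $c,C$, and the meaning of ``small $\eps$'', depend only on the prior, the alphabet, $K$ and $\delta$.

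The local limit theorem for walks with internal states (Kr\'amli and Sz\'asz 1983) says that
\[
\sup_{z,z'}\Big|\,a\,p_a(z,z')-\frac1M\,\varphi\Big(\frac{x'-x}{\sqrt a}\Big)\Big|\longrightarrow0\qquad(a\to\infty).
\]
Its aperiodicity condition holds because the characteristic function of $\omega_0$ has modulus less than one away from $2\pi\mathbb Z^2$. Two consequences are
\begin{gather}
p_a(z,z')\le C/(a+1),\label{eq:sup}\\
a\sum_{x'}p_a\big(z,(x',v')\big)\,p_a\big(\tilde z,(x',\tilde v')\big)\longrightarrow\frac1{M^2\kappa},\label{eq:overlap}
\end{gather}
where $z,\tilde z$ are any states at the same pixel and $v',\tilde v'$ are any velocities. For (\ref{eq:overlap}), replace one factor by its Gaussian approximation and use weak convergence for the other.

By solving the Poisson equation for the velocity chain, one writes $X_t-X_0$ as a martingale with bounded increments plus a bounded term. From any initial state, Azuma's inequality then gives
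\begin{equation}\label{eq:azuma}
\Pb\Big(\max_{s\le t}|X_s-X_0|>r\Big)\le Ce^{-cr^2/t},
\qquad |\E(X_t-X_0)|\le C .
\end{equation}
With our usual initial law, $\E X_t=0$ and $ct\le\E|X_t|^2\le Ct$. Hence $\E|X_t|^2$ is the least mean square error of an observer who sees nothing.

\section{The Implementation}\label{sec:impl}

In this section and in Appendix A.2, distances are measured in the maximum norm. Let $Q$ be a square of $\ell\times\ell$ pixels, and let $Q^+$ consist of the pixels within distance $\ell$ of $Q$. The basic network has one cell for each state in $Q^+\times\mathcal V$. Its initial activity $\alpha_0$ is the uniform probability on $Q\times\mathcal V$. It runs for $N$ frames by the rule
\begin{equation}\label{eq:net}
\alpha_t(z)=\mathbf 1_{Q^+}(x)\,\Lambda(Y_t(x))\,(P\alpha_{t-1})(z),
\end{equation}
and outputs $W=\|\alpha_N\|_1$. As in Burgi {\it et al.} (2000), cells excite their neighbours and the input multiplies the prediction. Here the input is a pixel likelihood, and the columns are not normalized.

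Clearly $\E_0W\le1$. The next lemma, proved in Appendix A.2, shows that $W$ is large when the target is present, provided that $\ell$ is at least
\[
\ell_0=\big\lceil e^{(1+\delta)\kappa/(2\eps^2)}\big\rceil .
\]
This happens long before the target can cross the square.

\begin{lemma}\label{lem:detect}
There is a constant $\beta>0$ such that, for small $\eps$ and every integer $\ell\ge\ell_0$, there are integers $L$ and $N$ with
\[
L\ge\eps^{-1}(\ell/\ell_0)^\beta,\qquad 1\le N\le\ell^2/L^2,
\]
and the following property. If $Z_0$ has law $\alpha_0$, then $\Pb(W\le A)\le CA/L$ for all $A\ge1$.
\end{lemma}

The activities need little precision. After each frame, round each one down to an integer power of $1-1/(2N)$, and replace it by zero if it is below $K^{-N}/(9M\ell^2N)$. Each step of (\ref{eq:net}) is a positive linear map of $\ell^1$ norm at most $K$. Rounding thus loses at most a factor $2$ in all, and the replacements by zero remove at most $1$ from the output. The computed output $\widetilde W$ satisfies
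\begin{equation}\label{eq:round}
W/2-1\le\widetilde W\le W .
\end{equation}
All activities are at most $K^N$, so each takes at most $C\ell^4$ values and needs $C\log\ell$ bits. We say that $Q$ {\it responds} if $\widetilde W\ge\sqrt L$.

We use these networks to move a point of gaze $y\in\mathbb Z^2$. An {\it epoch at scale $\ell$} consists of $L$ periods of $N$ frames, so it lasts at most $\ell^2/L$ frames. In each period we do the following.
\begin{enumerate}
\item Tile the plane by $\ell\times\ell$ squares, with a fresh uniformly random shift.
\item Run a network for each square that contains a pixel within $11\ell$ of $y$. There are at most $24^2$ such squares.
\item Report a pixel of some responding square, or report $y$ if none responds.
\end{enumerate}
At the end of the epoch the gaze moves to a coordinatewise median $y'$ of the $L$ reports. Always $y'$ is within $12\ell$ of $y$. Apart from $y$, the epoch stores at most $C\ell^2\log\ell$ bits, including the reports, the shift and a clock.

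\begin{lemma}\label{lem:epoch}
Let $\eps$ be small and $\ell\ge\ell_0$. Suppose that the target begins an epoch in any state within $10\ell$ of $y$. With probability at least $1-Ce^{-cL}$, it stays within $\ell$ of its initial position and ends within $5\ell$ of $y'$.
\end{lemma}

\begin{proof}
Call a period bad if the target begins it at a pixel $x$ within $11\ell$ of $y$, and the report is more than $3\ell$ from $x$. Condition on everything before the period.

The random shift makes $x$ uniform within its square. By translation invariance, Lemma~\ref{lem:detect} and (\ref{eq:round}), this square fails to respond with probability at most $C/\sqrt L$. Fixing the initial velocity costs only a factor $M$ here.

Given the trajectory and the shift, a square whose enlargement $Q^+$ is not visited sees pure noise. By Markov's inequality it responds with probability at most $1/\sqrt L$. By (\ref{eq:azuma}), the target stays within $\ell$ of $x$ during the period except with probability $Ce^{-cL^2}$. In that case every square whose enlargement is visited lies within $3\ell$ of $x$.

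The conditional probability of a bad period is therefore at most $C/\sqrt L\le1/4$. By the Azuma--Hoeffding inequality, fewer than half of the periods are bad except with probability $e^{-cL}$. By (\ref{eq:azuma}), the target stays within $\ell$ of its initial position for the whole epoch except with probability $Ce^{-cL}$. When both events occur, more than half of the reports are within $4\ell$ of that position. So is their median.
\end{proof}

\section{Methods}\label{sec:methods}

To bound every tracker, we need a measure of the sharpness of the posterior that prediction reduces faster than $B$ bits can increase it. For $2<q\le3$ and finitely supported $u\ge0$, we use
\[
\Phi(u)=\sum_{a\ge0}\|P^au\|_q^q,\qquad \Psi(u)=\Phi(u)^{1/q}.
\]
By (\ref{eq:sup}), $\|P^au\|_q^q\le C(a+1)^{1-q}\|u\|_1^q$, so the series converges. Prediction removes its first term:
\begin{equation}\label{eq:shift}
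\Phi(Pu)=\Phi(u)-\|u\|_q^q .
\end{equation}

A measurement can increase every term, and in the plane each doubling of $a$ can contribute equally. The next inequality, proved in Appendix A.1, is the main step of the paper. It says that the trace bound in Lemma~\ref{lem:cov} limits the useful values of $a$ to a range of ratio about $b$, even though the tracker may use different scales at different places.

\begin{lemma}\label{lem:key}
Let $2<q\le3$, let $0<\eta<1$, and let $b\ge1$ be an integer. Let $w\ge0$ be finitely supported, and suppose that $0\le\Gamma\le MI$ and $\tr\Gamma\le Mb$. Put $f_{a,z'}(z)=w(z)p_a(z,z')$. Then
\[
\sum_{a\ge0}\sum_{z'}(P^aw)(z')^{q-2}\,f_{a,z'}^{\top}\Gamma f_{a,z'}
\le\Big((1+\eta)^2C_0^{q-2}\,\frac{\log b}{\kappa}+C_{q,\eta}\Big)\|w\|_q^q .
\]
Here $C_0$ depends only on the prior, and $C_{q,\eta}$ only on the prior, $q$ and $\eta$.
\end{lemma}

We now fix $q$ so close to $2$, and $\eta$ so small, that
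\begin{equation}\label{eq:choice}
\tfrac12q(q-1)(KC_0)^{q-2}(1+\eta)^2(1-\delta)<1-\delta/2 .
\end{equation}
Put $\gamma=1-2/q$.

\begin{lemma}\label{lem:drift}
For small $\eps$, every deterministic tracker of rate $1\le B\le e^{(1-\delta)\kappa/\eps^2}$ satisfies
\begin{align}
\E_0[\Phi(u_t)\mid\F_{t-1}]&\le\Phi(u_{t-1})-\tfrac\delta2\|u_{t-1}\|_q^q&&(t\ge1),\label{eq:drift}\\
\E\,\Psi(\mu_t)&\le C(1+t)^{-\gamma}&&(t\ge0).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
Let $w=Pu_{t-1}$. By (\ref{eq:filter}), $(P^au_t)(z')=H+h$, where
\[
H=(P^aw)(z'),\qquad h=\sum_zf_{a,z'}(z)\xi_t(x).
\]
Since $0\le H+h\le KH$, Taylor's formula gives
\[
(H+h)^q\le H^q+qH^{q-1}h+\tfrac12q(q-1)K^{q-2}H^{q-2}h^2 .
\]
Under $\Pb_0$ and given $\F_{t-1}$, the variable $h$ has mean zero and variance $\eps^2f_{a,z'}^\top\Gamma_tf_{a,z'}$. Sum over $a$ and $z'$, and apply Lemmas~\ref{lem:cov} and~\ref{lem:key}. We have $\eps^2(\log b)/\kappa\le1-\delta+o(1)$ as $\eps\to0$. By (\ref{eq:choice}),
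\[
\E_0[\Phi(u_t)\mid\F_{t-1}]\le\Phi(w)+(1-\delta/2)\|w\|_q^q .
\]
Now (\ref{eq:shift}) and $\|w\|_q\le\|u_{t-1}\|_q$ give (\ref{eq:drift}).

To pass from pure noise to the actual stimulus, note that $\Psi$ is homogeneous of degree one. The change of measure therefore cancels the normalization of the posterior. By Jensen's inequality,
\begin{equation}\label{eq:planted}
\E[\Psi(\mu_t)\mid\F_{t-1}]
=\frac{\E_0[\Psi(u_t)\mid\F_{t-1}]}{\|u_{t-1}\|_1}
\le\Big(\Phi(\mu_{t-1})-\tfrac\delta2\|\mu_{t-1}\|_q^q\Big)^{1/q}.
\end{equation}

We finish by the method of Nash (1958). For a probability $\mu$, let $y=\|\mu\|_q^q\le1$. Splitting the following sum at $n=y^{-1/(q-1)}$ gives
\[
\Phi(\mu)\le\sum_{n\ge1}\min(y,Cn^{1-q})\le Cy^{(q-2)/(q-1)} .
\]
Hence $y/\Phi(\mu)\ge c\,\Psi(\mu)^{1/\gamma}$. The right side of (\ref{eq:planted}) is thus at most $\Psi(\mu_{t-1})-c\,\Psi(\mu_{t-1})^{1+1/\gamma}$. By Jensen's inequality, the positive numbers $\psi_t=\E\Psi(\mu_t)$ satisfy
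\[
\psi_t\le\psi_{t-1}\big(1-c\,\psi_{t-1}^{1/\gamma}\big).
\]
It follows that $\psi_t^{-1/\gamma}\ge\psi_{t-1}^{-1/\gamma}+c$. Since $\psi_0\le C$, this proves (\ref{eq:decay}).
\end{proof}

\section{Results}\label{sec:results}

All statements below concern the model of Sections~\ref{sec:frame} and~\ref{sec:model}, with the prior, the alphabet, $K$ and $\delta$ fixed.

\subsection{Trackers Below the Threshold}

\begin{theorem}\label{thm:lower}
There are constants $C,\gamma>0$ such that the following holds for small $\eps$. Every tracker of rate $B\le e^{(1-\delta)\kappa/\eps^2}$, and in particular every tracker with that much memory, satisfies for all $t\ge1$ and $r\ge1$
\begin{align}
\E|\hat X_t-X_t|^2&\ge(1-C\eps^{1/3})\,\E|X_t|^2,\label{eq:mse}\\
\Pb(|\hat X_t-X_t|\le r)&\le C(r^2/t)^\gamma .\label{eq:ball}
\end{align}
\end{theorem}

\begin{proof}
We may fix the seed and assume $B\ge1$.

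Suppose that $\mu_t$ gives mass $m$ to a disc of radius $r$. By (\ref{eq:azuma}), for $0\le a\le r^2$ the measure $P^a\mu_t$ gives mass at least $m/2$ to a concentric disc containing at most $Cr^2$ states. H\"older's inequality gives $\|P^a\mu_t\|_q^q\ge c\,m^qr^{-2(q-1)}$. Summing over these $a$, we obtain $m\le Cr^{2\gamma}\Psi(\mu_t)$. Taking the disc centred at $\hat X_t$ and using (\ref{eq:decay}) proves (\ref{eq:ball}).

For (\ref{eq:mse}), put $s=\lfloor\eps^{1/3}t\rfloor$ and $R=\eps^{-1/6}$. Let $U$ be one coordinate of $X_t/\sqrt t$, and let $\bar U$ be $U$ clipped to $[-R,R]$. We first show that the records after time $s$ say little about $\bar U$. Define
\[
\Delta=\E[\bar U\mid\F_t]-\E[\bar U\mid\F_s].
\]
Fix a value of the first $s$ records that has positive probability under $\Pb$, and condition both laws on it. For $s\le j\le t$, put $\tilde u_j=u_j/\|u_s\|_1$ and
\[
f_j(z)=\E[\bar U\mid Z_j=z]-\E[\bar U\mid\F_s],\qquad
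\mathcal M_j=\sum_z\tilde u_j(z)f_j(z).
\]
Then $|f_j|\le2R$ and $\mathcal M_s=0$. By (\ref{eq:filter}),
\[
\mathcal M_j-\mathcal M_{j-1}=\sum_z(P\tilde u_{j-1})(z)f_j(z)\xi_j(x),
\]
so $\mathcal M_j$ is a martingale under $\Pb_0$. Also $\mathcal M_t=\|\tilde u_t\|_1\Delta$. The change of measure and Lemma~\ref{lem:cov} give
\[
\E[\,|\Delta|\mid\F_s]^2=\E_0[\,|\mathcal M_t|\mid\F_s]^2
\le4M\eps^2R^2\sum_{j=s}^{t-1}\E_0\big[\|\tilde u_j\|_2^2\mid\F_s\big].
\]
Each $\|\tilde u_j\|_1$ has conditional mean one. By (\ref{eq:drift}), the conditional means of $\|\tilde u_j\|_q^q$ sum to at most $(2/\delta)\Phi(\mu_s)$. H\"older's inequality between the exponents $1$ and $q$ therefore bounds the last sum by
\[
t^{(q-2)/(q-1)}\big((2/\delta)\Phi(\mu_s)\big)^{1/(q-1)}
\le C\big(t^\gamma\Psi(\mu_s)\big)^{q/(q-1)} .
\]
Take square roots and average over the first $s$ records. Since $q/(2q-2)\le1$, Jensen's inequality and (\ref{eq:decay}) give
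\[
\E|\Delta|\le C\eps R\Big(\frac t{1+s}\Big)^{(q-2)/(2q-2)}\le CR\,\eps^{11/12}.
\]
Here we used $t/(1+s)\le\eps^{-1/3}$ and $q\le3$. As $|\Delta|\le2R$, it follows that $\E\Delta^2\le C\eps^{7/12}$.

By (\ref{eq:azuma}), $\E(U-\bar U)^2\le R^{-2}\E U^4\le C\eps^{1/3}$. Moreover
\[
\E\big(\E[U\mid\F_s]^2\big)\le Cs/t\le C\eps^{1/3}.
\]
For $s\ge1$ this follows from (\ref{eq:azuma}) and the Markov property, and for $s=0$ from $\E U=0$. Combining the three estimates gives $\E(\E[U\mid\F_t]^2)\le C\eps^{1/3}$. The posterior mean is the best estimate based on the records, so
\[
\E|\hat X_t-X_t|^2\ge\E|X_t|^2-\E\big|\E[X_t\mid\F_t]\big|^2\ge\E|X_t|^2-C\eps^{1/3}t .
\]
Since $\E|X_t|^2\ge ct$, this is (\ref{eq:mse}).
\end{proof}

\subsection{Trackers Above the Threshold}

\begin{theorem}\label{thm:upper}
For small $\eps$ and every $T\ge3$, there is a tracker with memory at most $e^{(1+\delta)\kappa/\eps^2}(\log T)^C$, built from the networks of Section~\ref{sec:impl}, such that
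\[
\max_{t\le T}\E|\hat X_t-X_t|^2\le e^{(1+\delta)\kappa/\eps^2}(\log T)^C .
\]
\end{theorem}

\begin{proof}
Use Section~\ref{sec:impl} with $\delta/2$ in place of $\delta$. Take $\ell=\lceil\ell_0(C'\log T)^{1/\beta}\rceil$, with $C'$ so large that the failure probability in Lemma~\ref{lem:epoch} is at most $T^{-3}$. Start with the gaze at the origin, run consecutive epochs at scale $\ell$, and let $\hat X_t$ be the current gaze.

With probability at least $1-T^{-2}$, all epochs that begin before time $T$ succeed. The error is then at most $C\ell$ throughout. In every case it is at most $C\ell T$. Hence the mean square error is at most $C\ell^2$. The memory, including the gaze, is at most $C\ell^2\log\ell+C\log(\ell T)$. Both quantities obey the stated bounds, since $e^{\delta\kappa/(2\eps^2)}$ absorbs constants and powers of $1/\eps$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match over a doubly exponential range of viewing times.

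\begin{corollary}
Let $B^*(\eps,T)$ be the least memory with which a tracker can achieve $\E|\hat X_T-X_T|^2\le\frac12\E|X_T|^2$. Suppose that $\eps\to0$, $\eps^2\log T\to\infty$ and $\eps^2\log\log T\to0$. Then
\[
\eps^2\log B^*(\eps,T)\longrightarrow4\pi\sqrt{\det\Sigma}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $B^*>e^{(1-\delta)\kappa/\eps^2}$ eventually. Both bounds in Theorem~\ref{thm:upper} are eventually at most $e^{(1+2\delta)\kappa/\eps^2}$, which is $o(T)$. Now let $\delta\to0$.
\end{proof}

\subsection{The Accuracy of the Ideal Observer}

The ideal observer uses all frames and has no limit on memory. Its error at time $t$ is
\[
e_t=\E\big|X_t-\E[X_t\mid Y_1,\dots,Y_t]\big|^2 .
\]

\begin{theorem}\label{thm:ideal}
For small $\eps$ and all $t\ge e^{\kappa/\eps^2}$,
\[
e^{(1-\delta)\kappa/\eps^2}\le e_t\le e^{(1+\delta)\kappa/\eps^2}.
\]
\end{theorem}

\begin{proof}
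For the lower bound, put $n=\lfloor e^{(1-\delta/2)\kappa/\eps^2}\rfloor$ and reveal $Z_{t-n}$ to the observer. By the Markov property, it suffices to consider an estimator $\hat X$ of $X_n$ based on $Y_1,\dots,Y_n$, when $Z_0=(0,v)$ is known.

We imitate $\hat X$ by a tracker that records all pixels within distance $\sqrt n/\eps$ of the origin and draws the others from $\nu_0$ using its seed. Its rate is at most $Cn/\eps^2\le e^{(1-\delta/4)\kappa/\eps^2}$. The true and imitated frames can be coupled to agree unless the target leaves the recorded region. By (\ref{eq:azuma}), that has probability at most $Ce^{-c/\eps^2}$. Apply (\ref{eq:ball}) with $\delta/4$ in place of $\delta$. Conditioning on $V_0=v$ costs a factor $M$. For a small enough constant $c$ we get $\Pb(|\hat X-X_n|\le c\sqrt n)\le1/2$. Hence $e_t\ge c^2n/2$, which gives the lower bound.

For the upper bound we construct one estimator of $X_t$, using epochs of decreasing scale. Use Section~\ref{sec:impl} with $\delta/2$ in place of $\delta$. Let $\ell_j=2^j\ell_0$, and let $\tau_j$ be the length of an epoch at this scale, so that $1\le\tau_j\le2^{-\beta j}\ell_j^2$. Let $J\ge0$ be the largest integer with $\sum_{j<J}\tau_j\le t$.

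In stage $J$, keep the gaze at the origin for the first $t-\sum_{j<J}\tau_j<\tau_J$ frames. In stages $j=J-1,\dots,0$, run one epoch at scale $\ell_j$. Report the final gaze. Say that stage $j$ succeeds if the target ends it within $5\ell_j$ of the gaze, in the maximum norm. Since $5\ell_j=10\ell_{j-1}$, success supplies the hypothesis of Lemma~\ref{lem:epoch} for the next stage.

By that lemma, and by (\ref{eq:azuma}) for stage $J$, the first failure occurs at stage $j$ with probability at most $C\exp(-c2^{\beta j})$. In that event the final error is at most $C\ell_j$ plus the displacement of the target from the start of stage $j$ to time $t$. This interval has at most $2\ell_j^2$ frames, so the displacement has fourth moment at most $C\ell_j^4$. By the Cauchy--Schwarz inequality,
\[
e_t\le C\ell_0^2+C\sum_{j\ge0}\ell_j^2\exp(-c2^{\beta j})\le C\ell_0^2\le e^{(1+\delta)\kappa/\eps^2}.\qedhere
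\]
\end{proof}

McCulloch and Nahum (2026) consider a walk that hops to each neighbour with probability $D$. Their pixels are binary, with false-alarm probability $1/2$ and log-odds contrast $\Delta$. For $0<D<1/4$ this is a case of our model, with $\kappa=8\pi D$ and $\eps^2\sim\Delta^2/4$. Theorem~\ref{thm:ideal} gives a root mean square error of $\exp((16\pi D+o(1))/\Delta^2)$, in agreement with their Equation~12. They formulate that prediction for retrospective estimates on a large torus. Our theorem concerns real-time estimates on the infinite lattice.

\section{Discussion}\label{sec:disc}

In this model, the size of the Bayesian network reflects the difficulty of the task. The trajectory carries only a bounded number of bits per frame, yet the tracker must extract exponentially many. To leading exponential order, no other representation of the past is smaller than the array of cells.

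The lower bound covers the usual alternatives. It applies to Kalman filters with any rule for data association, to mixtures of hypotheses, and to recurrent networks, whenever their total state fits in $B$ bits. A sampling filter that propagates its samples by the prior reads only the pixels under those samples. Its rate is therefore at most a constant times the number of samples, even with exact arithmetic, so it needs at least $e^{(\kappa-o(1))/\eps^2}$ of them. The same holds for the number of pixels in a validation gate. Burgi {\it et al.} (2000) also asked whether neurons can perform the multiplications in their network. Theorem~\ref{thm:lower} does not settle that question, but it shows that no other neuronal operation would lower the exponent.

The results have three main limitations. First, the noise is drawn afresh in each frame. The Brownian distractors of Watamaniuk {\it et al.} (1995) persist between frames, and Lemma~\ref{lem:cov} does not apply to them. Second, the prior is fixed while $\eps\to0$, so the persistence of velocity affects the threshold only through $\Sigma$. We obtain no numerical prediction for brief displays of nearly straight motion. Third, we determine only the leading term of the exponent. The width of the transition and the best dependence on $T$ remain open.

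\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1 Proof of Lemma~\ref{lem:key}}

At each scale we separate the states where $w$ or its local average is large from the rest. We use the norm of $\Gamma$ on the first set and its trace on the second. This kind of splitting goes back to Cwikel (1977).

Let $w_1\ge w_2\ge\cdots$ be the values of $w$ in decreasing order, and put
\[
\bar w_r=\frac1r\sum_{i\le r}w_i,\qquad
h_r=\Big(\frac1r\sum_{i\le r}w_i^2\Big)^{1/2}.
\]
Then $w_r\le\bar w_r\le h_r$, and $\bar w_r$ is nonincreasing. Hardy's inequality (Hardy {\it et al.} 1952) states that running averages have norm at most $s/(s-1)$ on $\ell^s$ for $s>1$. Taking $s=q$ and $s=q/2$ gives
\begin{equation}\label{eq:hardy}
\|\bar w\|_q\le2\|w\|_q,\qquad \|h\|_q\le C_q\|w\|_q .
\end{equation}

Fix $a\ge0$ and write $n=a+1$. Put
\[
H=P^aw,\qquad D(z)=\sum_{z'}p_a(z,z')H(z'),
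\]
and let $D_1\ge D_2\ge\cdots$ be the values of $D$. The function $D$ is obtained from $w$ by a doubly stochastic kernel with entries at most $C/n$. The sum of $D$ over any $r$ states is a combination of the values of $w$, with coefficients in $[0,1]$ that sum to $r$. It is thus at most $r\bar w_r$. Treating the $n$ largest values of $w$ separately also gives $D(z)\le C\bar w_n+w_n$. Therefore, for every $r$,
\begin{equation}\label{eq:D}
D_r\le\bar w_r,\qquad D_r\le C\bar w_n .
\end{equation}
In particular, the set
\[
\mathcal E=\{z:\ \max(w(z),D(z))>\bar w_{nb}\}
\]
has at most $2nb$ elements.

Let $I_n$ and $I'_n$ denote the sum $\sum_{z'}H(z')^{q-2}f_{a,z'}^\top\Gamma f_{a,z'}$ with $f_{a,z'}$ restricted to $\mathcal E$ and to its complement, respectively. Since $\Gamma\ge0$, the quantity in the lemma is at most
\begin{equation}\label{eq:split}
(1+\eta)\sum_{n\ge1}I_n+(1+\eta^{-1})\sum_{n\ge1}I'_n .
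\end{equation}

{\it States outside $\mathcal E$.} We have $I'_n=\tr(\Gamma A)$, where
\[
A(z,\tilde z)=w(z)w(\tilde z)\sum_{z'}p_a(z,z')H(z')^{q-2}p_a(\tilde z,z')
\]
for $z,\tilde z\notin\mathcal E$, and the other entries vanish. This matrix is symmetric with nonnegative entries, so its norm is at most its largest row sum. Use $\sum_{\tilde z}p_a(\tilde z,z')=1$, and then Jensen's inequality with $q-2\le1$. The sum of row $z\notin\mathcal E$ is at most
\[
\bar w_{nb}^2\sum_{z'}p_a(z,z')H(z')^{q-2}\le\bar w_{nb}^2D(z)^{q-2}\le\bar w_{nb}^q .
\]
Since $\bar w$ is nonincreasing,
\begin{equation}\label{eq:fine}
\sum_nI'_n\le Mb\sum_n\bar w_{nb}^q\le M\sum_r\bar w_r^q\le2^qM\|w\|_q^q .
\end{equation}

{\it States in $\mathcal E$.} The bound $\Gamma\le MI$ gives
\[
I_n\le M\sum_{z\in\mathcal E}w(z)^2\sum_{z'}p_a(z,z')^2H(z')^{q-2}.
\]
By (\ref{eq:overlap}), $\sum_{z'}p_a(z,z')^2\le\sigma_n/(M\kappa n)$ for all $z$, where $\sigma_n\ge1$ and $\sigma_n\to1$. H\"older's inequality and (\ref{eq:sup}) give
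\[
\sum_{z'}p_a(z,z')^2H(z')^{q-2}
\le\Big(\frac{\sigma_n}{M\kappa n}\Big)^{3-q}\Big(\frac{CD(z)}n\Big)^{q-2}
\le\frac{\sigma_n\big(C_*D(z)\big)^{q-2}}{M\kappa n},
\]
where $C_*$ depends only on the prior. By the rearrangement inequality,
\begin{equation}\label{eq:In}
I_n\le\frac{\sigma_nC_*^{q-2}}{\kappa}\cdot\frac1n\sum_{r\le2nb}w_r^2D_r^{q-2}.
\end{equation}

By H\"older's inequality and (\ref{eq:hardy}), $\sum_rw_r^2\bar w_r^{q-2}\le2^{q-2}\|w\|_q^q$. In view of (\ref{eq:D}), the finitely many $n$ with $\sigma_n>1+\eta$ therefore contribute at most $C_{q,\eta}\|w\|_q^q$. For the other $n$, we split the sum in (\ref{eq:In}) at $r=n$. Recall that $D$ depends on $n$. For $r\le n$, the second bound in (\ref{eq:D}) gives
\[
\sum_n\frac1n\sum_{r\le n}w_r^2D_r^{q-2}\le C\sum_nh_n^2\,\bar w_n^{q-2}\le C\|h\|_q^q\le C_q\|w\|_q^q .
\]
For $r>n$, the first bound in (\ref{eq:D}) gives
\begin{align*}
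\sum_n\frac1n\sum_{n<r\le2nb}w_r^2D_r^{q-2}
&\le\sum_rw_r^2\bar w_r^{q-2}\sum_{r/(2b)\le n<r}\frac1n\\
&\le2^{q-2}\big(1+\log(2b)\big)\|w\|_q^q .
\end{align*}
Substituting these estimates and (\ref{eq:fine}) into (\ref{eq:split}) proves the lemma with $C_0=2C_*$. \qed

\subsection*{A.2 Proof of Lemma~\ref{lem:detect}}

We first construct a statistic that separates the target from pure noise, and then compare it with $W$. The statistic is a multilinear form of high order with restricted time gaps, an idea that we take from Berger and Lacoin (2017). The network never has to compute it.

Let $\zeta_t(x)=\Lambda(Y_t(x))-1$. Given the trajectory, these variables are independent. Off the trajectory they have mean zero and variance $\eps^2$. On it they have mean $\eps^2$ and variance at most $K\eps^2$. Put
\[
g=\big\lceil e^{(1+\delta/2)\kappa/\eps^2}\big\rceil,\qquad \rho=1+\delta/3,\qquad n=2kg,
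\]
where the integer $k\ge1$ will be chosen below. Let $Q^{++}$ consist of the $25\ell^2$ pixels within $2\ell$ of $Q$.

We sum over times $\mathbf t=(t_1,\dots,t_k)$ with $1\le t_1\le kg$ and $1\le t_{i+1}-t_i\le g$, and over pixels $\mathbf x=(x_1,\dots,x_k)$. Let $\pi(\mathbf t,\mathbf x)$ be the probability that a target placed at $x_1$ at time $t_1$, with uniform velocity, is at $x_i$ at each time $t_i$. For a block of $n$ frames define
\[
G=\sum_{\mathbf t}\sum_{\mathbf x:\,x_1\in Q^{++}}\pi(\mathbf t,\mathbf x)\prod_{i=1}^k\zeta_{t_i}(x_i),
\qquad
m=\eps^{2k}\sum_{\mathbf t}\sum_{\mathbf x:\,x_1=0}\pi(\mathbf t,\mathbf x)^2 .
\]

{\it Pure noise.} The products are orthogonal, so $\E_0G=0$ and $\E_0G^2=25\ell^2m$. The inner sum in $m$ is the probability that two independent targets, started at the same pixel at time $t_1$, meet at times $t_2,\dots,t_k$. By (\ref{eq:overlap}), two targets starting together meet $(1+o(1))(\log g)/\kappa$ times on average in $g$ frames, whatever their velocities. For small $\eps$ this is at least $\rho/\eps^2$. Applying the Markov property at each meeting gives
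\begin{equation}\label{eq:m}
m\ge kg\,\eps^2\rho^{k-1}=\tfrac12\,n\,\eps^2\rho^{k-1}.
\end{equation}

{\it Second moment with a target.} We claim that, for every trajectory,
\begin{equation}\label{eq:second}
\E[G^2\mid\text{trajectory}]\le50\ell^2m+2n^2C_1^k,
\end{equation}
where $C_1\ge1$ is a constant independent of $k$ and $\ell$. Fix the trajectory, and let $\|\cdot\|$ denote the conditional $L^2$ norm. Form $\zeta^\circ$ and $G^\circ$ by replacing the pixels on the trajectory with fresh samples from $\nu_0$. Then $\|G^\circ\|^2=25\ell^2m$, so it suffices to show that $\|G-G^\circ\|\le nC^k$.

Expand $\pi$ over the velocities $v_1,\dots,v_k$ at the times $t_i$. Each of the $M^k$ terms is $M^{-1}\prod_{j<k}\pi_j(t_{j+1}-t_j,x_{j+1}-x_j)$, where $\pi_j(a,y)=p_a((0,v_j),(y,v_{j+1}))$. By (\ref{eq:sup}),
\begin{equation}\label{eq:chain}
\eps^2\sum_{a=1}^g\sum_y\pi_j(a,y)^2\le\eps^2\sum_{a=1}^g\sup_y\pi_j(a,y)\le C .
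\end{equation}
Next use the telescoping identity
\[
\prod_j\zeta_j-\prod_j\zeta_j^\circ=\sum_{i=1}^k\Big(\prod_{j<i}\zeta_j^\circ\Big)(\zeta_i-\zeta_i^\circ)\Big(\prod_{j>i}\zeta_j\Big),
\]
where $\zeta_j$ stands for $\zeta_{t_j}(x_j)$. The middle factor vanishes unless $x_i=X_{t_i}$, and has modulus at most $K$. Fix the velocities, $i$ and $t_i$; there are at most $M^kkn$ choices. The remaining sum is the middle factor times a sum over the earlier points and a sum over the later points. These two sums involve different frames and are independent. By orthogonality and (\ref{eq:chain}), the earlier sum has norm at most $C^k$.

The later sum is $A_i(t_i,X_{t_i})$, where $A_k=1$ and
\[
A_j(t,x)=\sum_{a=1}^g\sum_y\pi_j(a,y)\,\zeta_{t+a}(x+y)\,A_{j+1}(t+a,x+y).
\]
Let $a_j=\sup_{t,x}\|A_j(t,x)\|$. Split the displayed $\zeta$ into its mean and its centred part. The terms containing centred parts are orthogonal, because $A_{j+1}(t',\cdot)$ depends only on frames after $t'$. The means contribute at most one term for each $a$. Hence
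\[
a_j\le\Big[\Big(K\eps^2\sum_{a,y}\pi_j(a,y)^2\Big)^{1/2}+\eps^2\sum_a\sup_y\pi_j(a,y)\Big]a_{j+1}\le Ca_{j+1}.
\]
Thus the later sum also has norm at most $C^k$. This proves (\ref{eq:second}).

{\it Choice of parameters.} Put $\lambda=\ell^2/g$. Since $\ell\ge\ell_0$,
\begin{equation}\label{eq:lambda}
\lambda\ge\tfrac12(\ell/\ell_0)^2e^{\delta\kappa/(2\eps^2)} .
\end{equation}
Let $k$ be the largest integer with $(2C_1)^k\le\sqrt\lambda$. As $2k\le2^k$, we have $nC_1^k\le\ell^2/\sqrt\lambda$. Let $c_1=\log\rho/(2\log(2C_1))$, which lies in $(0,1)$. Then $\rho^{k-1}\ge\rho^{-2}\lambda^{c_1}$. By (\ref{eq:m}) and (\ref{eq:lambda}), $m/n\ge\lambda^{c_1/2}$ for small $\eps$, uniformly in $\ell$.

Take $\beta=c_1/8$ and $L=\lceil\lambda^\beta\rceil$. For small $\eps$ we then have $L\ge\eps^{-1}(\ell/\ell_0)^\beta$ and $L^3\le\lambda^{c_1/2}$. Therefore
\[
m\ge L^3n,\qquad nC_1^k\le\ell^2/L^3 .
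\]
In particular, the right side of (\ref{eq:second}) is at most $52\ell^2m$. Finally put $J=\lfloor\ell^2/(L^2n)\rfloor$ and $N=Jn$. Then $J\ge L$ and $\ell^2/(2L^2)\le N\le\ell^2/L^2$, so
\begin{equation}\label{eq:snr}
mJ\ge L^3N\ge L\ell^2/2 .
\end{equation}

{\it Mean with a target.} Suppose that the block begins with the target in any state of $Q^+\times\mathcal V$. The velocity matrix has positive entries, and $n\le\ell^2/L^3$. By (\ref{eq:azuma}), there is a constant $c_0>0$ such that
\[
\Pb(X_{t_1}\in Q^{++},\,V_{t_1}=v)\ge c_0/M
\]
for every $v$ and every $1\le t_1\le n$. The Markov property at time $t_1$ then gives
\[
\E G=\eps^{2k}\sum_{\mathbf t}\E\big[\mathbf 1\{X_{t_1}\in Q^{++}\}\,\pi\big(\mathbf t,(X_{t_1},\dots,X_{t_k})\big)\big]\ge c_0m .
\]

{\it Comparison with the network.} Divide the $N$ frames into $J$ blocks, and let $F=G_1+\dots+G_J$ be the sum of the corresponding copies of $G$. Let $Z_0$ have law $\alpha_0$. Let $\mathcal S$ be the event that the target stays in $Q^+$ up to time $N$, and let $\mathcal A=\{F\ge c_0mJ/2\}$. By (\ref{eq:azuma}), $\Pb(\mathcal S^c)\le C/L$.

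Under $\Pb_0$, the sum $F$ has mean zero and variance $25\ell^2mJ$. Under $\Pb$, subtract from each $G_j$ its conditional mean given the trajectory and frames before its block. What remains is a martingale whose second moment is at most $52\ell^2mJ$. On $\mathcal S$ the subtracted means add up to at least $c_0mJ$. Chebyshev's inequality and (\ref{eq:snr}) give
\[
\Pb_0(\mathcal A)\le C/L,\qquad \Pb(\mathcal A^c\cap\mathcal S)\le C/L .
\]
Expanding (\ref{eq:net}) over trajectories shows that $\Pb(\mathcal B\cap\mathcal S)=\E_0[W\mathbf 1_{\mathcal B}]$ for every event $\mathcal B$ determined by the $N$ frames. Taking $\mathcal B=\mathcal A\cap\{W\le A\}$, we conclude that
\[
\Pb(W\le A)\le\Pb(\mathcal S^c)+\Pb(\mathcal A^c\cap\mathcal S)+A\,\Pb_0(\mathcal A)\le CA/L .
\]
This proves the lemma. \qed

\section*{References}

\begin{description}

\item Bar-Shalom, Y., and Fortmann, T.E. 1988. {\it Tracking and Data Association}. Academic Press.

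\item Berger, Q., and Lacoin, H. 2017. The high-temperature behavior for the directed polymer in dimension $1+2$. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 53}, 430--450.

\item Burgi, P.-Y., Yuille, A.L., and Grzywacz, N.M. 2000. Probabilistic motion estimation based on temporal coherence. {\it Neural Comput.} {\bf 12}, 1839--1867. arXiv:1201.1216.

\item Cwikel, M. 1977. Weak type estimates for singular values and the number of bound states of Schr\"odinger operators. {\it Ann. of Math.} {\bf 106}, 93--100.

\item Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

\item Hardy, G.H., Littlewood, J.E., and P\'olya, G. 1952. {\it Inequalities}, 2nd edition. Cambridge University Press.

\item Ho, Y.-C., and Lee, R.C.K. 1964. A Bayesian approach to problems in stochastic estimation and control. {\it IEEE Trans. Automatic Control} {\bf 9}, 333--339.

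\item Isard, M., and Blake, A. 1996. Contour tracking by stochastic propagation of conditional density. {\it Proc. Europ. Conf. Comput. Vision}, 343--356.

\item Kim, S.W.P., and Lamacraft, A. 2025. Planted directed polymer: Inferring a random walk from noisy images. {\it Phys. Rev. E} {\bf 111}.

\item Kr\'amli, A., and Sz\'asz, D. 1983. Random walks with internal degrees of freedom. I. Local limit theorems. {\it Z. Wahrsch. Verw. Gebiete} {\bf 63}, 85--95.

\item McCulloch, E., and Nahum, A. 2026. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

\item Nash, J. 1958. Continuity of solutions of parabolic and elliptic equations. {\it Amer. J. Math.} {\bf 80}, 931--954.

\item Shamir, O. 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. {\it Adv. Neural Inf. Process. Syst.} {\bf 27}. arXiv:1311.3494.

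\item Tottori, T., and Kobayashi, T.J. 2024. Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making. arXiv:2409.14003.

\item Watamaniuk, S.N.J., McKee, S.P., and Grzywacz, N.M. 1995. Detecting a trajectory embedded in random-direction motion noise. {\it Vision Res.} {\bf 35}, 65--77.

\item Yuille, A.L., and Coughlan, J.M. 2000. Fundamental limits of Bayesian inference: Order parameters and phase transitions for road tracking. {\it IEEE Trans. Pattern Anal. Mach. Intell.} {\bf 22}, 160--173.

\end{description}

\end{document}
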